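# What Auto-Encoders Gain by Not Having an Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does an auto-encoder gain when it is not required to be the gradient of an energy? The optimal denoiser is always a gradient, so the requirement looks harmless. We show that with one hidden layer it can destroy the ability to denoise. We construct distributions on $\mathbb R^d$ for which an untied tanh auto-encoder with $O(d)$ hidden units is nearly optimal and removes 99% of the noise. Every auto-encoder with at most $d^d$ units that has an energy removes at most 1%. The lower bound is unconditional and restricts neither the weights nor the shape of the activations. It still holds when each unit is a general function of $\Omega(d)$ linear features, and when the constraint is relaxed to a penalty on the curl. It is tight up to a constant factor in the exponent. The same separation holds for score estimation at arbitrarily small noise, under both the denoising and the contractive criterion.

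## 1. Introduction

Alain and Bengio (2014) proved that a denoising or contractive auto-encoder $r$ of unlimited capacity learns the *score* of the data density $p$: the field $(r(x)-x)/\sigma^2$ tends to $\nabla\log p(x)$ as the regularization level $\sigma$ tends to zero. A score is a gradient. It is therefore natural to use only *conservative* auto-encoders, those that are gradients of scalar functions. Such a model has an energy, and energy differences computed by integration do not depend on the path.

With one hidden layer, tying the encoder and decoder weights guarantees an energy (Vincent, 2011; Kamyshanska and Memisevic, 2013). Yet Alain and Bengio found that untied weights worked much better. Their paper ends by asking for a mathematical account of what is lost or gained by giving up the energy.

One could hope to strengthen their theorems to say that little is gained: *if a small auto-encoder estimates the score accurately, then so does a conservative one of comparable size.* After all, the small auto-encoder is already close to a gradient. We show that this fails for the architecture they used, and we determine the worst case. A linear number of units can become $d^{\Theta(d)}$, even if the conservative model is asked only to do slightly better than the identity map.

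Section 2 states the separation and a matching upper bound. Section 3 describes the distribution, draws the consequences for score estimation, and discusses earlier work. The proofs are in the Appendix.

## 2. Conservative and Unconstrained Auto-Encoders

Let $x$ have distribution $\mu$ on $\mathbb R^d$. Let $\tilde x=x+e$ with independent noise $e\sim\mathcal N(0,vI)$, and let $p_v$ be the density of $\tilde x$. The denoising loss and the mean squared curl of a reconstruction function $r$ are
$$
\mathcal L_v(r)=\mathbb E\|r(\tilde x)-x\|^2,\qquad 
\mathcal Q_v(r)=\mathbb E\|\nabla r(\tilde x)-\nabla r(\tilde x)^T\|_F^2 .
$$
A conservative $r$ has $\mathcal Q_v(r)=0$. The identity map has loss $vd$. We write $\mathcal L_v^*$ for the minimum loss over all functions.

Put $J_v=\mathbb E\|\nabla\log p_v(\tilde x)\|^2$, and define the relative error of a score estimate $s$ by
$$
\mathrm{err}_v(s)=\mathbb E\|s(\tilde x)-\nabla\log p_v(\tilde x)\|^2/J_v .
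$$
The zero field has error 1. Expanding the square and using $\mathbb E[e\mid\tilde x]=-v\nabla\log p_v(\tilde x)$ gives the familiar identity
$$
\mathcal L_v(\mathrm{id}+vs)=vd-v^2J_v\,\big(1-\mathrm{err}_v(s)\big). \tag{1}
$$

A *tanh auto-encoder* is a map $r(x)=b'+V\tanh(b+Wx)$, with $V$ and $W$ unrelated. Our lower bound covers a much larger class. Let $\mathcal A(N,\ell)$ consist of the maps
$$
r(x)=P(x)+\sum_{i\le N}F_i(W_ix),
$$
where $P$ is a polynomial map of any degree and each matrix $W_i$ has at most $\ell$ rows. Each $F_i$ is any locally Lipschitz $\mathbb R^d$-valued function whose derivative grows at most polynomially.

With $\ell=1$, this class contains the usual one-hidden-layer networks, with or without skip connections. With $\ell=2$ and $O(N^2)$ terms, it contains the gradients of the standard energies built from a tanh auto-encoder with $N$ units: $\|r(x)-x\|^2$, $\langle x,r(x)\rangle$, and the straight-line integral of $r-\mathrm{id}$ from a fixed base point. For larger $\ell$, it contains sums of arbitrarily deep networks whose first layers have rank at most $\ell$.

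**Theorem 1.** *For every $\alpha\in(0,1/2)$ there are $c,C,d_0>0$ with the following property. For all $d\ge d_0$ and $\varepsilon\in(0,1)$ there is a distribution $\mu$ on $\mathbb R^d$, with all moments finite and $\mathbb E\|x\|^4\le(d/\varepsilon)^C$, such that for every $v\in[1,2]$:*

*(a) Some tanh auto-encoder $r_0$ with at most $100d$ hidden units, and weights of magnitude at most $(d/\varepsilon)^C$, satisfies*
$$
\mathcal L_v(r_0)\le\mathcal L_v^*+\varepsilon d,\qquad 
\mathcal L_v(r_0)\le(\alpha+\varepsilon)vd,\qquad 
\mathcal Q_v(r_0)\le\varepsilon d .
$$

*(b) Every $r\in\mathcal A\big((d/\varepsilon)^d,\,cd\big)$ satisfies*
$$
\mathcal L_v(r)+C\varepsilon^{-6}\mathcal Q_v(r)\ \ge\ (1-\varepsilon)vd .
$$
*In particular, if $r$ is conservative then $\mathcal L_v(r)\ge(1-\varepsilon)vd$.*

Taking $\alpha=\varepsilon=1/200$ gives the figures in the abstract. The theorem says different things at the two ends of the range of $\varepsilon$.

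When $\varepsilon$ is a constant, approximate conservativeness is already an obstruction. Any network in the class that removes a fraction $2\varepsilon$ of the noise must have $\mathcal Q_v(r)=\Omega(d)$. If the curl penalty of Chao et al. (2023) is added to the loss, with a large enough coefficient that does not depend on $d$, then the identity map nearly minimizes the penalized criterion over the class.

When $\varepsilon$ is an arbitrarily small inverse power of $d$, all scales remain polynomial. The small network then has almost no excess loss and almost no curl, while conservative networks of width $d^d$ achieve almost nothing. So no inverse-polynomial bound on score error or curl ensures that a shallow model can be replaced by a shallow energy of moderate size.

The width in (b) is essentially the largest possible.

**Theorem 2.** *Let $\mathbb E\|x\|^4\le\Lambda$ with $\Lambda\ge d^2$, let $v\in[1,2]$, and let $\varepsilon\in(0,1)$. Some conservative tanh auto-encoder with $(2\Lambda/\varepsilon)^{O(d)}$ hidden units has loss at most $\mathcal L_v^*+\varepsilon$.*

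Here and below, $O(\cdot)$ hides absolute constants. Theorem 2 is a routine Fourier approximation. For fixed $\alpha$ and small $\varepsilon$, it shows that the conservative width needed for the distributions of Theorem 1 is $(d/\varepsilon)^{\Theta(d)}$.

## 3. A Distribution That Separates the Two Parametrizations

Most of our data points lie on a manifold of dimension at most $\alpha d$. A few are outliers, and one coordinate acts as a flag that nearly always identifies them. A good denoiser returns unflagged points to the manifold and leaves flagged points alone. The manifold is chosen so that a shallow network cannot make this decision without the flag. A conservative network, in turn, cannot afford to use the flag.

### 3.1 The Manifold and the Flag

We use three fixed distributions on $\mathbb R$.

- The variable $\omega$ has density $\cos^2(\pi\omega/2)$ on $[-1,1]$. This density is at most 1 and has finite Fisher information.
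- The density $\chi=\phi^2$ is the square of a real Schwartz function with Fourier transform supported in $[-\frac12,\frac12]$. Thus $\hat\chi$ is supported in $[-1,1]$, and $\chi$ has finite Fisher information $4\int(\phi')^2$.
- The variable $\xi$ has density proportional to $|\psi'|+|\psi''|$, where $\psi$ is a real even Schwartz function with $\hat\psi=1$ on $[-1,1]$.

Let $D=\lceil8/\alpha\rceil$, let $m$ be the largest multiple of $D$ with $2m+1\le\alpha d$, and let $n=d-2m-1$. Split $\{1,\dots,m\}$ into groups of size $D$, and let $\mathcal E$ be the set of ordered pairs $(i,j)$ in a common group. For large $d$, its size $M=mD$ satisfies $2d\le M\le5d$.

By a theorem of Kashin (1977), there is an absolute constant $c_0>0$ such that $\mathbb R^M$ has a subspace of dimension $\lfloor M/2\rfloor$ on which
$$
\|q\|_1\ge c_0\sqrt M\,\|q\|. \tag{2}
$$
Let $B$ be an $n\times M$ matrix with orthonormal rows in that subspace, and put $c=c_0^2/(4D^2)$.

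Let $S=C_1/\sqrt\varepsilon$, where $C_1$ is a large absolute constant. The other scales are
$$
\Delta=S^4,\qquad H=S^7,\qquad K=S^2d,\qquad \delta=K^{-5-2/c},\qquad T=Hd/\delta .
$$
Define a bilinear map $G:\mathbb R^m\times\mathbb R^m\to\mathbb R^n$ by
$$
G(y,a)=\frac1{KT}\,B\,(y_ia_j)_{(i,j)\in\mathcal E}.
$$
A data point is
$$
x=(y,a,u,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^n\times\mathbb R,\qquad u=G(y,a)+z .
$$
Each $y_i/T$ is distributed as $\omega$, and each $a_j/T$ has density $\chi$. The displacement $z$ and the flag $t$ depend on a random type:

| Type | Probability | $z$ | $t$ |
|---|---|---|---|
| regular | $1-\pi_1-\pi_2$ | $0$ | $S\omega$ |
| flagged | $\pi_1=S^{-10}$ | $H\xi\zeta$ | $S\omega+\Delta$ |
| partly flagged | $\pi_2=S^{-16}$ | $H\xi\zeta$ | $S\omega+U\Delta$ |

Here $\zeta$ is uniform on $\{\pm1\}^n$ and $U$ is uniform on $[0,1]$. The type and the variables $y_i,a_j,\omega,\xi,\zeta,U$ are all independent. Each fixed moment of $\|x\|$ is bounded by a power of $K$ whose exponent depends only on $\alpha$ and the order of the moment.

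### 3.2 The Untied Solution

Consider the cubic map
$$
r_*(y,a,u,t)=\Big(y,\ a,\ G(y,a)+\frac t\Delta\big(u-G(y,a)\big),\ t\Big).
$$
It sends $u$ to the graph of $G$ when $t=0$, and it is the identity when $t=\Delta$.

**Proposition 1.** *For $v\in[1,2]$,*
$$
\mathcal L_v(r_*)\le v(2m+1)+O(d/S^2),\qquad \mathcal Q_v(r_*)=O(d/S^2),\qquad \mathbb E\|\nabla r_*(\tilde x)\|_F^2=O(d).
$$
*The same bounds hold for a tanh auto-encoder $r_0$ with at most $100d$ units and weights polynomial in $K$. Conversely, for every reconstruction function, the coordinates $(y,a,t)$ contribute at least $v(2m+1)-O(d/S^2)$ to the loss.*

### 3.3 What a Hidden Unit Can See

For fixed $y$ and $t$, the regular points fill an affine space parametrized by $a$. Take a unit that reads few linear features. For almost every choice of $y$, any step off this space looks to the unit like some step within it. Since $a$ has a very smooth distribution, the average response of the unit changes slowly as we leave the manifold.

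To state this precisely, fix $y$ and $\zeta$, and for a function $f$ on $\mathbb R^d$ set
$$
\bar f(\lambda,t)=\mathbb E_a\,f\big(y,\,a,\,G(y,a)+\lambda\zeta,\,t\big).
$$

**Proposition 2.** *Let $W$ have at most $cd$ rows. Outside a set of $y$ of probability at most $K^{-2d}$, the identity*
$$
\bar f(\lambda,t)=\int\bar f(\lambda-H\eta,\,t)\,\psi(\eta)\,d\eta \tag{3}
$$
*holds for all $\lambda,t,\zeta$ and all continuous $f$ of polynomial growth that depend on $x$ only through $Wx$. For polynomial $f$, it holds for every $y$.*

Identity (3) is exact and linear in $f$. It therefore passes to sums of units with any coefficients, which is why no bound on the weights is needed. Moving derivatives onto $\psi$ gives a Bernstein inequality:
$$
|\partial_\lambda^j\bar f(0,t)|\le O(H^{-j})\;\mathbb E_\xi|\bar f(H\xi,t)|,\qquad j=1,2. \tag{4}
$$

### 3.4 Why the Curl Is Needed

Informally, the argument runs as follows. To remove noise, a network must contract towards the manifold when $t$ is near 0. By (4), contracting at a given flag value forces large errors on outliers with that flag value. The flagged points therefore prevent contraction near $t=\Delta$, so the network has to switch it off as $t$ grows.

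For $r_*$, the price is an error on the partly flagged points that is linear in $H$. A conservative network must instead switch off an energy that is quadratic in the displacement. The derivative of that energy in $t$ appears in the reconstruction of the flag, and it is quadratic in $H$. The probability $\pi_2$ is small enough to make the linear error negligible and large enough to make the quadratic one prohibitive. Appendix A.3 gives the proof.

### 3.5 Small Noise and the Contractive Criterion

Alain and Bengio consider a smooth positive density $p$ and a small $\sigma$, with the two criteria
$$
\mathcal L_{\rm DAE}(r)=\mathbb E\|r(x+\sigma g)-x\|^2,\qquad 
\mathcal L_{\rm RCAE}(r)=\mathbb E\big[\|r(x)-x\|^2+\sigma^2\|\nabla r(x)\|_F^2\big],
$$
where $x\sim p$ and $g\sim\mathcal N(0,I)$. Their score estimate is $s_r=(r-\mathrm{id})/\sigma^2$. A single density carries the separation to every small $\sigma$.

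**Corollary 1.** *Let $\alpha,\varepsilon\le1/4$, let $\mu$ be the distribution above, and let $p=\mu*\mathcal N(0,I)$. For $0<\sigma\le1$, consider either $\mathcal L_{\rm DAE}$ with $v=1+\sigma^2$, or $\mathcal L_{\rm RCAE}$ with $v=1$.*

*(a) Among tanh auto-encoders with $101d$ units, every one whose criterion is close enough to the infimum has $\mathrm{err}_v(s_r)\le3\varepsilon+O(\sigma^2)$.*

*(b) Every conservative $r\in\mathcal A((d/\varepsilon)^d,cd)$ has $\mathrm{err}_v(s_r)\ge1-2\varepsilon$.*

### 3.6 Relation to Earlier Work

Im, Belghazi and Memisevic (2016) gave conditions for an untied auto-encoder to be conservative, and observed that training makes its Jacobian nearly symmetric. Theorem 1 shows that the small remaining asymmetry can be indispensable.

Saremi (2019) argued that, apart from exceptional weights, a deep feedforward map is conservative only if its first-layer weights are parallel. That argument concerns exact symmetry in deep maps. It gives no approximation lower bound for one hidden layer or for gradients of scalar networks.

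Salimans and Ho (2021) and Chao et al. (2023) compared the two parametrizations experimentally, and reached different conclusions about the cost of the constraint. Horvat and Pfister (2024) and Khelifa, Turner and Venkataramanan (2026) study which non-conservative errors affect diffusion sampling. Dogariu and Bruna (2026) prove width lower bounds that separate shallow score networks from deep generators. We know of no published superpolynomial separation between conservative and unconstrained networks that both have one hidden layer.

The closest technical precedent is Eldan and Shamir (2016). We owe to them the use of a band-limited density to control shallow networks with unbounded weights; see also Venturi et al. (2022). Daniely (2017) used a bilinear form to obtain a $d^{\Omega(d)}$ bound for networks with bounded weights. Those results compare different depths, and their targets are hard for *all* small shallow networks. Our target is easy for a shallow network of linear width, so the obstruction has to come from the symmetry of the Jacobian. The flag construction supplies it. We also use the Gaussian identity of Stein (1981) and the trace formula of Hutchinson (1989).

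## 4. Conclusion

For the one-hidden-layer architecture of Alain and Bengio, giving up the energy can reduce the required width from $d^{\Theta(d)}$ to $O(d)$. At polynomial scales, the conservative width never needs to exceed $d^{O(d)}$. The obstruction survives changes of activation, the standard ways of building an energy from an auto-encoder, and replacement of the constraint by a curl penalty.

This is a worst-case result about expected squared error. The data have a large polynomial spread, and the proof uses their unbounded tails. We have not shown the same gap for bounded data. The theorem also does not cover deep energies whose first layer has full rank.

## Appendix

In A.1–A.4, $d$ is large in terms of $\alpha$, and $v\in[1,2]$. Subscripts $u$ and $t$ select the corresponding coordinates of a vector.

### A.1 Near-Optimality of the Untied Solution

**Proof of Proposition 1.**

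*Loss of the cubic map.* Put $\rho=G(\tilde y,\tilde a)-G(y,a)$. Since $\|B\|_{\rm op}=1$ and $\mathbb E(\tilde y_i\tilde a_j-y_ia_j)^2=O(T^2)$, we have $\mathbb E\|\rho\|^2=O(d/K^2)$. Also
$$
\|\nabla G(y,a)\|_F^2\le \frac{D(\|y\|^2+\|a\|^2)}{K^2T^2},
$$
so $\mathbb E\|\nabla G\|_F^2=O(d/K^2)$ at both the clean and the noisy arguments.

The coordinates $(y,a,t)$ contribute exactly $v(2m+1)$ to the loss of $r_*$. With $\theta=\tilde t/\Delta$, the error in $u$ is
$$
(1-\theta)(\rho-z)+\theta e_u .
$$
The variable $\theta$ is independent of $\rho$ and $e_u$. Splitting according to the type gives
$$
\begin{aligned}
\mathbb E(1-\theta)^2\|\rho\|^2&=O(d/K^2),\\
\mathbb E(1-\theta)^2\|z\|^2&=O\big(nH^2(\pi_1S^2/\Delta^2+\pi_2)\big)=O(d/S^2),\\
\mathbb E\,\theta^2\|e_u\|^2&=O\big(n(S^2/\Delta^2+\pi_1+\pi_2)\big)=O(d/S^2).
\end{aligned}
$$
This proves the loss bound.

*Its Jacobian.* The diagonal of $\nabla r_*(\tilde x)$ has entries $1$ and $\theta$. The only nonzero off-diagonal blocks are $(1-\theta)\nabla G(\tilde y,\tilde a)$ and $(z+e_u-\rho)/\Delta$. Their mean squared norms are $O(d/K^2)$ and $O(d(H^2\pi_1+1)/\Delta^2)=O(d/S^4)$. This gives the other two bounds.

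*Realization with tanh units.* The coordinates of $r_*$ are linear combinations of the monomials $x_i$, $y_ia_j$, $ty_ia_j$ and $tu_i$. There are $d+2M+n\le12d$ of these. Each is a product of three affine functions, and
$$
24L_1L_2L_3=\sum_{\tau,\tau'=\pm1}\tau\tau'\,(L_1+\tau L_2+\tau'L_3)^3 .
$$
Since the fifth derivative of $\tanh$ is bounded, for all real $\lambda$ we have
$$
\frac{2\tanh(h\lambda)-\tanh(2h\lambda)}{2h^3}=\lambda^3+O(h^2|\lambda|^5),
$$
and the derivatives of the left side and of $\lambda^3$ differ by $O(h^2\lambda^4)$. Replacing every cube in this way uses at most $96d$ units. The tenth moment of $\|\tilde x\|$ is polynomial in $K$. Hence some $h$ inverse-polynomial in $K$ makes the $L^2(p_v)$ errors of both the map and its Jacobian at most $S^{-2}$. The three bounds are preserved.

*Coordinates that cannot be denoised.* Suppose a real variable $\vartheta$ with Fisher information $I_0$ is observed in Gaussian noise of variance $v'$. Convolution does not increase Fisher information, so (1) in dimension one shows that every estimator has mean squared error at least $v'-v'^2I_0$.

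Take $\vartheta=y_i$ or $a_j$, and reveal all the other independent variables used to generate $x$. By bilinearity, $\tilde x=x_0+\vartheta w+e$ for known vectors $x_0$ and $w$, with $\|w\|^2=1+\|\partial_\vartheta G\|^2$. This is equivalent to a scalar observation with $v'=v/\|w\|^2$, and $I_0=O(T^{-2})$. The error in this coordinate is therefore at least
$$
v-v\,\mathbb E\|\partial_\vartheta G\|^2-O(T^{-2}).
$$
For $t$, reveal all the generating variables except $\omega$. The error is then at least $v-O(S^{-2})$. Summing over the $2m+1$ coordinates completes the proof. ∎

Since $2m+1\le\alpha d$, Theorem 1(a) follows when $C_1$ is large enough.

### A.2 The Reproducing Identity

**Proof of Proposition 2.** Write $G_y$ for the linear map $a\mapsto G(y,a)$. Since $|y_i|\le T$, we have $\|G_y\|_{\rm op}\le\sqrt D/K\le1$. Let $\mathcal V\subset\mathbb R^m\times\mathbb R^n$ be the span of the $(a,u)$-parts of the rows of $W$. Call $y$ *good* if
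$$
\|w_1+G_y^Tw_2\|\ge\delta\|w\|\qquad\text{for all }w=(w_1,w_2)\in\mathcal V. \tag{5}
$$

*Part 1: almost all $y$ are good.* Fix a unit vector $w$. If $\|w_2\|\le1/3$, the left side of (5) exceeds $1/2$ for every $y$. Otherwise let $q=B^Tw_2$, so that $\|q\|>1/3$.

The entries of $q$ smaller in magnitude than $c_0\|q\|/(2\sqrt M)$ account for at most half of the lower bound (2). By Cauchy–Schwarz, at least $c_0^2M/4$ entries therefore have magnitude at least $c_0/(6\sqrt M)\ge1/d$. Each group carries $D^2$ entries, so these large entries meet at least
$$
k=\lceil c_0^2M/(4D^2)\rceil\ge2cd
$$
groups. Choose one large entry $q_{ij}$ in each of $k$ groups.

Coordinate $j$ of $w_1+G_y^Tw_2$ is an affine function of the $y$-coordinates in that group alone. Its coefficient on $y_i/T$ is $q_{ij}/K$, of magnitude at least $K^{-2}$. The density of $y_i/T$ is at most 1, and different groups are independent. Hence, for every unit $w$,
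$$
\Pr\big(\|w_1+G_y^Tw_2\|\le2\delta\big)\le(4\delta K^2)^k .
$$

Since $\dim\mathcal V\le k/2$, the unit sphere of $\mathcal V$ has a $(\delta/2)$-net of size at most $(5/\delta)^{k/2}$. The map $w\mapsto w_1+G_y^Tw_2$ has norm at most 2, so a lower bound of $2\delta$ on the net implies (5). The probability that $y$ is not good is thus at most
$$
(80\,\delta K^4)^{k/2}\le(\delta K^5)^{cd}=K^{-2d}.
$$

*Part 2: good $y$ satisfy (3).* Let $\Pi$ be the orthogonal projection onto $\mathcal V$. By (5), the adjoint of $\beta\mapsto\Pi(\beta,G_y\beta)$ is bounded below by $\delta$ on $\mathcal V$. This map is therefore onto $\mathcal V$ and has a right inverse of norm at most $1/\delta$. Given $\zeta$, choose $\beta\in\mathbb R^m$ with
$$
\Pi(\beta,G_y\beta)=\Pi(0,\zeta),\qquad \|\beta\|_1\le\sqrt{mn}/\delta\le T/H .
$$
Then
$$
W\big(y,\,a,\,G_ya+\lambda\zeta,\,t\big)=W\big(y,\,a+\lambda\beta,\,G_y(a+\lambda\beta),\,t\big).
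$$
Let $\chi_T$ be the density of $a$. A change of variables gives
$$
\bar f(\lambda,t)=\int f(y,a,G_ya,t)\,\chi_T(a-\lambda\beta)\,da .
$$
The Fourier transform of $\chi_T$ is supported in $[-1/T,1/T]^m$. By Fourier inversion, $\lambda\mapsto\chi_T(a-\lambda\beta)$ is a superposition of exponentials $e^{i\kappa\lambda}$ with $|\kappa|\le\|\beta\|_1/T\le1/H$. Each of these satisfies (3), because $\hat\psi(H\kappa)=1$. So does $\bar f$, by Fubini's theorem, which applies since $f$ grows polynomially while $\chi_T$ and $\psi$ decay rapidly.

Finally, if $f$ is a polynomial then $\bar f$ is a polynomial in $\lambda$. It satisfies (3) because $\int\psi=1$ and all higher moments of $\psi$ vanish. ∎

### A.3 The Lower Bound

**Proof of Theorem 1(b).** Write $\mathcal L=\mathcal L_v(r)$ and $\mathcal Q=\mathcal Q_v(r)$. We may assume $\mathcal L\le vd$. Define the bias of $r$, and one column of its curl, by
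$$
f(x)=\mathbb E_e\,r(x+e)-x,\qquad \Omega=\partial_tf_u-\nabla_uf_t .
$$
These functions are smooth, and all their derivatives grow at most polynomially. Each of their coordinates is a polynomial plus a sum of continuous, polynomially growing functions of the vectors $W_ix$. By Jensen's inequality,
$$
\mathbb E\|f(x)\|^2\le\mathcal L,\qquad\mathbb E\|\Omega(x)\|^2\le\mathcal Q. \tag{6}
$$
For each fixed $x$, the inequality $\|w\|^2\ge2\langle w,e_u\rangle-\|e_u\|^2$ and Gaussian integration by parts give
$$
\mathbb E_e\|r_u(x+e)-u\|^2\ \ge\ vn+2v\operatorname{div}_uf_u(x). \tag{7}
$$
It remains to bound this divergence on regular points.

Let $\mathcal G$ be the event that $y$ is good for every $W_i$. There are at most $(d/\varepsilon)^d\le K^d$ matrices, so $\Pr(\mathcal G)\ge1-K^{-d}\ge1-S^{-2}$. Fix $y\in\mathcal G$ and $\zeta$, and define three functions of $(\lambda,t)$:
$$
X=\overline{\langle\zeta,f_u\rangle},\qquad Y=\overline{f_t},\qquad Z=\overline{\langle\zeta,\Omega\rangle}.
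$$
By Proposition 2 and linearity, all three satisfy (3), and hence (4). The definition of $\Omega$ gives
$$
\partial_tX=\partial_\lambda Y+Z .
$$
Differentiate in $\lambda$, and integrate in $t$ from $t_0=S\omega$ to $t_0+\Delta$:
$$
\partial_\lambda X(0,t_0)=\partial_\lambda X(0,t_0+\Delta)-\Delta\,\mathbb E_U\big[(\partial_\lambda^2Y+\partial_\lambda Z)(0,\,t_0+U\Delta)\big].
$$
By (4), the absolute value of the left side is at most a constant times
$$
\frac1H\,\mathbb E_\xi|X(H\xi,t_0+\Delta)|
+\frac\Delta{H^2}\,\mathbb E_{\xi,U}|Y(H\xi,t_0+U\Delta)|
+\frac\Delta H\,\mathbb E_{\xi,U}|Z(H\xi,t_0+U\Delta)| .
$$

Now multiply by $\mathbf 1_{\mathcal G}$ and average over $y,\zeta,\omega$. The first term samples $f$ at flagged points. The other two sample $f$ and $\Omega$ at partly flagged points. Using (6), Cauchy–Schwarz and $\|\zeta\|=\sqrt n$, we obtain
$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal G}|\partial_\lambda X(0,t_0)|\big]
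&=O\left(\frac1H\sqrt{\frac{n\mathcal L}{\pi_1}}+\frac\Delta{H^2}\sqrt{\frac{\mathcal L}{\pi_2}}+\frac\Delta H\sqrt{\frac{n\mathcal Q}{\pi_2}}\right)\\
&=O\big(d/S^2+S^5\sqrt{d\mathcal Q}\big).
\end{aligned}
\tag{8}
$$
Since $\mathbb E\,\zeta\zeta^T=I$,
$$
\mathbb E_\zeta\,\partial_\lambda X(0,t_0)=\mathbb E_a\operatorname{div}_uf_u\big(y,a,G(y,a),t_0\big).
$$
Thus (8) also bounds $\big|\mathbb E[\mathbf 1_{\mathcal G}\operatorname{div}_uf_u(x)\mid\text{regular}]\big|$.

Apply (7) to regular points with $y\in\mathcal G$, and discard the nonnegative loss on all other points. The $u$-coordinates contribute at least
$$
vn-O\big(d/S^2+S^5\sqrt{d\mathcal Q}\big)
$$
to $\mathcal L$. Add the contribution of $(y,a,t)$ from Proposition 1, and use $S^5\sqrt{d\mathcal Q}\le d/S^2+S^{12}\mathcal Q$. This gives
$$
\mathcal L\ge vd-O(d/S^2)-O(S^{12})\,\mathcal Q .
$$
Since $S=C_1/\sqrt\varepsilon$, the claim follows for $C_1$ large enough. ∎

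### A.4 Score Estimation at Small Noise

**Proof of Corollary 1.** By (1) and Theorem 1(a), $v^2J_v=vd-\mathcal L_v^*\ge vd/2$, and
$$
\mathrm{err}_v(s)=\frac{\mathcal L_v(\mathrm{id}+vs)-\mathcal L_v^*}{vd-\mathcal L_v^*}.
$$
If $r$ is conservative and belongs to the class, the same is true of $\mathrm{id}+vs_r$. Theorem 1(b) then gives part (b).

For part (a), apply (1) to the data density $p$ with noise variance $\sigma^2$. For the contractive criterion, expand the square and integrate by parts. The results are
$$
\begin{aligned}
\mathcal L_{\rm DAE}(\mathrm{id}+\sigma^2s)&=\sigma^2d-\sigma^4J_{1+\sigma^2}\big(1-\mathrm{err}_{1+\sigma^2}(s)\big),\\
\mathcal L_{\rm RCAE}(\mathrm{id}+\sigma^2s)&=\sigma^2d-\sigma^4J_1\big(1-\mathrm{err}_1(s)\big)+\sigma^6\,\mathbb E_p\|\nabla s\|_F^2 .
\end{aligned}
$$
The field $s_0=(r_0-\mathrm{id})/v$ has $\mathrm{err}_v(s_0)\le2\varepsilon$. By Proposition 1, $\mathbb E\|\nabla s_0\|_F^2=O(d)=O(J_v)$.

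The map $\mathrm{id}+\sigma^2s_0$ is a tanh auto-encoder plus a multiple of the identity. Replacing each $x_i$ in the latter by $\tanh(hx_i)/h$ adds $d$ units, and both criteria converge as $h\to0$. So the infimum over $101d$ units is at most the value at $\mathrm{id}+\sigma^2s_0$. Comparing a near-minimizer with this value, and dropping its nonnegative $\sigma^6$ term in the contractive case, proves (a). ∎

### A.5 A Matching Upper Bound

**Proof of Theorem 2.** Let $R=C_2\sqrt{\Lambda/\varepsilon}$ for a large absolute constant $C_2$.

*Truncation.* Let $r_1$ be the optimal denoiser for $\mu$ conditioned on $\|x\|\le R$. By (1), $r_1=\nabla\Phi$ for some $\Phi$ with $\Phi(0)=0$. It is a posterior mean, and its Jacobian is the posterior covariance divided by $v$. Hence $\|r_1\|\le R$ and $\|\nabla r_1\|_{\rm op}\le R^2$.

Multiply $\Phi$ by a smooth radial cutoff that equals 1 on the ball of radius $2R$ and vanishes outside the ball of radius $3R$. Extend the product with period $8R$ in each coordinate. Its gradient $r_2$ is bounded by $O(R)$ and is $O(R^2)$-Lipschitz.

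On the event $\|x\|,\|e\|\le R$ we have $r_2(\tilde x)=r_1(\tilde x)$, so this event contributes at most $\mathcal L_v^*$ to the loss. The complement contributes $O\big((\mathbb E\|x\|^4+\mathbb E\|e\|^4)/R^2\big)\le\varepsilon/2$. Thus
$$
\mathcal L_v(r_2)\le\mathcal L_v^*+\varepsilon/2\le2d+1 .
$$
It now suffices to approximate $r_2$ in $L^2(p_v)$ to within $\eta=\varepsilon/(20d)$.

*Fourier approximation.* Convolve the periodic potential with the product Fejér kernel of order $\nu$. This probability kernel has second moment $O(dR^2/\nu)$, so the gradient changes uniformly by $O(R^3\sqrt{d/\nu})$. That is at most $\eta/2$ for some $\nu=R^{O(1)}$. The new gradient is a sum of at most $N_0=(2\nu+1)^d$ fields $w\,g(\langle w,x\rangle)$, where $\|w\|=1$ and $g$ is a sinusoid of amplitude and frequency at most $R^{O(1)}$.

*Tanh units.* Put $\eta'=\eta/(2N_0)$. Approximate each $g$ by a staircase on a centered interval of length $(R/\eta')^{O(1)}$, continue the staircase by constants outside the interval, and smooth its jumps into tanh units of a common steep slope. The result is bounded by the amplitude of $g$. With $(R/\eta')^{O(1)}$ steps, its $L^2$ error under the law of $\langle w,\tilde x\rangle$ is at most $\eta'$; outside the interval this follows from Chebyshev's inequality.

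The total error is at most $\eta$, and the total number of units is $R^{O(d)}$. Every unit has its output vector parallel to its input vector, so the network is conservative. ∎
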